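\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}

\title{On Sampling the Epigraph of a Convex Function via Noisy Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy evaluations of a convex function on $\R^n$ are needed to draw $N$ independent uniform points from its truncated epigraph, up to total variation error $\delta$. For Gaussian noise of variance $\sigma^2$, the optimal expected number is $(\kappa+o(1))\,\sigma^2\rho^2N^2/\delta$ as $\delta\to0$, where $1/\rho$ is the mean height of the body and $\kappa$ is a universal constant. The optimal sampler uses the noise to generate the last coordinate of its output; deciding that coordinate by a sequential membership test costs at least twice as much. For every log-concave noise law, we find the leading term up to logarithmic factors.
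\end{abstract}

\section{Introduction}

Let $f$ be a convex function of $n$ variables, accessible only through noisy evaluations, and let $K=\{(x,y): f(x)\le y\le 0\}$ be its epigraph cut at a known level. \citet{LNR} minimize $f$ by repeatedly drawing nearly uniform points from bodies of this form. They run the Ball Walk and answer each membership question by a sequential test. A point at vertical distance $s$ from the graph needs about $s^{-2}$ evaluations, so their analysis abandons a thin band around the graph. They identify this band as the main loss in their bound, and they express the hope that noise might be put to use by a random walk.

These remarks suggest a question that is separate from optimization: \emph{what does a uniform sample from a noisy epigraph cost?} For a walk with $M$ membership questions and total error $\delta$, the argument of \citet{LNR} abandons a band of mass $\delta/M$ and pays about $\sigma^2\rho^2M^2/\delta$ queries, up to logarithms. Here $\sigma^2$ is the noise variance and $1/\rho$ is the mean height of $K$. Even with walks that need only $\tilde{\mathcal O}(n^2)$ steps per point \citep{JLLV}, this gives $\tilde{\mathcal O}(n^4\sigma^2\rho^2N^2/\delta)$ for $N$ points. One might expect the factor $1/\delta$ to be removable. For smooth log-concave targets, \citet{CCDR} obtain a polylogarithmic dependence on $1/\delta$ under light-tailed noise. The $1/\delta$ lower bounds in that paper and in \citet{ODG} concern noise of which only a second moment is assumed. We know of no earlier lower bound on the dependence on $\delta$ for the epigraph.

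We show that for Gaussian noise the optimal expected number of queries is
\begin{equation}\label{eq:main}
(\kappa+o(1))\,\frac{\sigma^2\rho^2N^2}{\delta}\qquad(\delta\to0).
\end{equation}
The constant $\kappa\in(0.31,1.53)$ is the value of a one-dimensional variational problem. The upper bound is attained by a sampler that is given only a rounding of $K$. The lower bound holds near every $f$, even if $f$ is known up to an additive constant. Thus the band cannot be avoided, but the length of the walk does not enter its price. For bodies of height at least $h$ the worst case is a cone, with $\rho=(n+1)/h$. For other log-concave noise laws, the rate is governed by the Hellinger distance between translates of the noise, and every exponent of $1/\delta$ between $0$ and $1$ occurs.

With $1/8$ in place of $\kappa$, the lower bound holds for all $\delta\le1/16$. In particular, $n$ jointly near-uniform points from an epigraph of height $\epsilon$ can cost $\Omega(n^4\epsilon^{-2})$ queries. An $\epsilon$-minimizer is now known to cost between $\Omega(n^{5/2}\epsilon^{-2})$ and $\tilde{\mathcal O}(n^{2.71}\epsilon^{-2})$ for small $\epsilon$ \citep{RH,ODG}. So one such batch of samples is polynomially more expensive than the whole optimization problem. We claim no new rate for optimization. Our upper bound counts queries only, and it has an additive term $N\poly(n,\log(N/\delta))$ that we have not optimized. It is sharp once $N/\delta$ exceeds a fixed polynomial in the other parameters.

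The idea is easiest to see when the noise is uniform on an interval. A single evaluation, suitably shifted, is then an exactly uniform height above $f(x)$, and there is nothing to test. With Gaussian noise, we average a random number of evaluations and add a random shift. This produces any desired mixture of Gaussians above $f(x)$, at a cost proportional to the mean precision of the components. Conversely, under a Gaussian prior on a vertical shift of $f$, the output of \emph{every} algorithm is such a mixture. The constant $\kappa$ is the cost of the best mixture approximation to a step function. It remains to choose $x$. We do this with a coarse random walk whose errors affect the stationary density only outside the base of $K$.

Several ingredients have precedents. Bayesian sequential tests for the sign of a drift go back to \citet{Chernoff} and \citet{Bather}. Adaptive sample sizes near a threshold are used in Metropolis algorithms \citep{KCW} and nested simulation \citep{GH}, and an expected cost inversely proportional to the error appears in replicable testing \citep{HIKLY}. Oracle noise serves as sampling noise in \citet{AKW}. Our walk is a pseudo-marginal chain \citep{AR,AV}, and its tolerance to bounded errors in the log-density is the phenomenon used by \citet{BLNR}.

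\section{Notation}

Let $f$ be continuous and convex on a known convex body $\X\subset\R^n$, and equal to $+\infty$ elsewhere. Assume that $h=-\min f>0$. Write $|\cdot|$ for volume or Euclidean norm, $B$ for the unit ball, and
\[
K=K_f=\{(x,y):f(x)\le y\le0\},\qquad S=\{x:f(x)\le0\},\qquad \rho=|S|/|K|.
\]
We call $S$ the \emph{base} and $y-f(x)$ the \emph{gap} of the point $(x,y)$.

A query at $x\in\X$ returns $f(x)+\xi$, with fresh noise of mean zero and variance at most $\sigma^2$. Gaussian noise means $\xi\sim\mathcal N(0,\sigma^2)$. A \emph{sampler} is a randomized algorithm that makes an almost surely finite number $T$ of adaptive queries and returns $N$ points. It is \emph{$\delta$-correct for $f$} if their joint law is within total variation distance $\delta$ of that of $N$ independent uniform points of $K_f$.

For the upper bounds we assume that $f$ is \emph{$R$-rounded}:
\[
B\subseteq S\subseteq RB,\qquad f(0)\le-1,\qquad f\ge-R.
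\]
Suppose that $K$ lies between a known ellipsoid and its concentric dilate by $R$. Then these conditions hold after an affine change of $x$ and a rescaling of $y$ that gives the central vertical chord of the ellipsoid length one. Neither operation changes $\sigma\rho$. The rounding step of \citet{LNR} provides $R=O(n)$.

The density of $\mathcal N(0,v)$ is $\varphi_v$, and $\Phi$ is the standard normal distribution function. If the noise has a density $p$, we put
\[
H(t)=1-\int\sqrt{p(u)p(u-t)}\,du.
\]
The triangle inequality for the Hellinger distance gives $H(jt)\le j^2H(t)$ for integers $j\ge1$.

\begin{lemma}[Distribution of the Gap]\label{lem:gap}
Let $V(t)=\int(t-f(x))_+dx$. The gap of a uniform point of $K$ is at least $s\geq 0$ with probability $V(-s)/V(0)\le e^{-\rho s}$. The function $V$ is continuously differentiable on $(-h,\infty)$, and
\[
1/h\le\rho=V'(0)/V(0)\le(n+1)/h.
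\]
The upper bound is attained when $K$ is a cone over its top face.
\end{lemma}
\begin{proof}
We have $V(t)=\int_{-h}^t|\{f\le u\}|\,du$. By the Brunn--Minkowski inequality, $|\{f\le t\}|^{1/n}$ and $V(t)^{1/(n+1)}$ are concave on $[-h,\infty)$. The first fact gives continuity of $V'$. The second, with $V(-h)=0$, gives $\rho\le(n+1)/h$, with equality for a cone. It also makes $\log V$ concave, which gives the exponential bound. Finally, $|K|\le h|S|$.
\end{proof}

\section{Gaussian Mixtures at a Boundary}

For a nonnegative measure $m$ on pairs $(\mu,v)\in\R\times(0,\infty)$, define its profile, cost and error by
\[
g_m(s)=\int\varphi_v(s-\mu)\,dm,\qquad c(m)=\int\frac{dm}{v},\qquad
e_L(m)=\max_{\pm}\int_{-\infty}^L\big(g_m(s)-\one_{s\ge0}\big)_\pm\,ds.
\]
We call the two integrals in $e_L$ the \emph{excess} and the \emph{deficit}. Set
\[
\kappa_L=\inf\{c(m):e_L(m)\le1\},\qquad \kappa=\lim_{L\to\infty}\kappa_L.
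\]
The limit exists because $\kappa_L$ is nondecreasing. To \emph{rescale $m$ by $w$} is to push it forward by $(\mu,v)\mapsto(w\mu,w^2v)$ and multiply it by $w$. The new profile is $g_m(s/w)$ and the new cost is $c(m)/w$. Hence
\begin{equation}\label{eq:scale}
e_{Lw}(m)\le w\quad\Longrightarrow\quad c(m)\ge\kappa_L/w.
\end{equation}

\begin{lemma}[Size of the Constant]\label{lem:kappa}
We have $0.31<\kappa\le\frac98(2\pi)^{1/6}<1.53$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Let $e_L(m)\le1$. Restricting $m$ to a large compact set does not increase its cost and leaves an error at most $e$, for any prescribed $e>1$. The profile $g$ is then smooth, and $\int g'^2/g\le c(m)$ by Cauchy--Schwarz. Let $c_-$ and $c_+$ be the parts of this integral over $s<0$ and $s>0$. Somewhere in $[0,L]$ we have $g\ge1-e/L$. Two more applications of Cauchy--Schwarz give
\[
g(0)=\int_{-\infty}^0g'\le\sqrt{ec_-},\qquad
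\int_{g(0)}^{1-e/L}\sqrt{\frac{(1-t)_+}t}\,dt\le\int_0^L|g'|\sqrt{\frac{(1-g)_+}{g}}\le\sqrt{ec_+}.
\]
Let $e\to1$ and $L\to\infty$, and write $\min\{g(0),1\}=\cos^2\vartheta$. We obtain
\[
\kappa\ge\min_{0\le\vartheta\le\pi/2}\big[\cos^4\vartheta+(\vartheta-\sin\vartheta\cos\vartheta)^2\big].
\]
The derivative of the bracket is $4\sin\vartheta\,(\vartheta\sin\vartheta-\cos\vartheta)$. The minimum is at $\vartheta=0.860\ldots$ and equals $0.314\ldots$.

\emph{Upper bound.} We use the method of images; see \citet{Lerche}. Put
\[
u(v,\mu)=\Big(1-v^{-3/2}(1+\mu^2/v)\,e^{\mu^2/2v}\Big)_+ .
\]
This function is positive on a region $\{v>1,\ |\mu|<b(v)\}$, where it satisfies $u_v+\frac12u_{\mu\mu}=0$. Let $m$ be the measure $\frac12|u_\mu|\,dv$ on the curve $\mu=b(v)$, with the derivative taken from inside. For smooth $\psi$, differentiating $\int_0^{b(v)}u\psi\,d\mu$ in $v$ and integrating by parts gives
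\[
\int_{v\le A}\psi\,dm=\int_0^\infty (u\psi)(A,\mu)\,d\mu+\frac12\int_1^A(u\psi_\mu)(v,0)\,dv-\int_1^A\!\!\int_0^\infty u\,\big(\psi_v-\tfrac12\psi_{\mu\mu}\big)\,d\mu\,dv.
\]
We make three choices of $\psi$ and let $A\to\infty$.

The choice $\psi=\varphi_v(s-\mu)+\varphi_v(s+\mu)$ gives $g_m(s)+g_m(-s)=1$. So $e_L(m)\le\int_{-\infty}^0g_m$ for all $L$.

Next take $\psi=\Phi(-\mu/\sqrt v)$. The first term on the right is $\sqrt{A/2\pi}+O(A^{-1/4})$, as one sees by applying $\min\{1,a\}\le\sqrt a$ to $1-u$. The second is $-(2\sqrt A-3+1/A)/(2\sqrt{2\pi})$, and the third vanishes. Hence $\int_{-\infty}^0g_m=3/(2\sqrt{2\pi})$.

Finally, take $\psi=1/v$ and substitute $\mu=z\sqrt v$. By H\"older's inequality,
\[
c(m)=\frac34\int_\R(1+z^2)^{-1/3}e^{-z^2/6}dz\le\frac34\,\pi^{1/3}(2\sqrt\pi)^{2/3}=\frac34(2\pi)^{2/3}.
\]
Now apply \eqref{eq:scale} with $w=3/(2\sqrt{2\pi})$.
\end{proof}

We do not know a closed form for $\kappa$. A sampler will draw a component from $m$, so it needs a nearly optimal mixture of moderate total mass.

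\begin{lemma}[Finite Mixtures]\label{lem:finite}
For $L\ge1$ and $\gamma\in(0,1)$, there is a measure $m$ with $e_L(m)\le1+\gamma$, $c(m)\le(1+\gamma)\kappa$, and total mass $O(L\gamma^{-2}\log^2(2L))$.
\end{lemma}
\begin{proof}
Let $k\ge8$. Start with a measure satisfying $e_{k^2L}\le1$ and $c\le(1+\gamma)\kappa$, and delete its components with $\mu>k^2L$. Each remaining component has at least half its mass in $(-\infty,k^2L]$. The remaining total mass is therefore at most $2(k^2L+1)$. Deletion does not increase the cost or the excess. It increases the deficit on $[0,L]$ by at most the mass that the deleted components put there.

Let $G=\mathcal N(\mu,v)$ be a deleted component. If $v\ge k\mu L$, its log-density has slope at most $2/(kL)$ on $[-kL,L]$, and so
\[
G([0,L])\le e^4k^{-1}G((-\infty,0]).
\]
If $v<k\mu L$, put $t=\mu/(kL)>k$. Then $G([0,L])\le e^{-\mu^2/8v}\le e^{-t/8}$, and
\[
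vG([0,L])\le k^2L^2te^{-t/8}\le k^3L^2e^{-k/8}.
\]
Integrating these bounds, the deficit grows by at most $e^4/k+2\kappa k^3L^2e^{-k/8}$. This is at most $\gamma$ when $k$ is a large constant multiple of $\gamma^{-1}\log(2L)$.
\end{proof}

\section{Lower Bounds on Oracle Calls}

The next observation connects arbitrary algorithms with the variational problem.

\begin{lemma}[Every Output Is a Mixture]\label{lem:mixture}
Let $\theta\sim\mathcal N(0,\tau^2)$. An algorithm observes $\theta+\xi_1,\theta+\xi_2,\ldots$ with Gaussian noise and stops at a bounded time $T$. Let the real statistic $Z$ and the event $A$ be determined by its observations and its internal randomness. Then the law of $Z-\theta$, restricted to $A$, has density $g_m$ for a measure $m$ with
\[
c(m)=\E\big[\one_A(\tau^{-2}+T\sigma^{-2})\big].
\]
\end{lemma}
\begin{proof}
The event $\{T=t\}$ is determined by the internal randomness and the first $t$ observations. Conditionally on the stopped transcript, $\theta$ is therefore Gaussian, with some mean $\hat\theta$ and variance $v=(\tau^{-2}+T\sigma^{-2})^{-1}$. Take for $m$ the law of $(Z-\hat\theta,v)$ restricted to $A$.
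\end{proof}

\begin{theorem}[Sharp Lower Bound]\label{thm:lower}
Fix $f$ and $N$, and let the noise be Gaussian. For each small $\delta$, consider a sampler that is $\delta$-correct for all the functions $f+\theta$ with $|\theta|\le\delta^{1/4}$. Then
\[
\liminf_{\delta\to0}\ \delta\sup_{|\theta|\le\delta^{1/4}}\E_{f+\theta}T\ \ge\ \kappa\,\sigma^2\rho^2N^2.
\]
\end{theorem}
\begin{proof}
Write $\bar T$ for the supremum. We may work along a sequence on which $\bar T=O(1/\delta)$. Halt the sampler after $\lceil\delta^{-3}\rceil$ queries. By Markov's inequality, this changes its output law by $O(\delta^2)$ for $|\theta|\le\delta^{1/4}$. Now draw $\theta\sim\mathcal N(0,\delta^{2/3})$. The probability that $|\theta|>\delta^{1/4}$ is smaller than every power of $\delta$, so $\E T\le\bar T+o(1)$.

Subtracting the value of the fixed function $f$ from each answer leaves the observations $\theta+\xi_i$. Let $(X_i,Y_i)$ be the output points, let $A$ be the event that all $X_i$ lie in $\X$, and put $Z=\min_i(Y_i-f(X_i))$ on $A$. Then $Z-\theta$ is the smallest gap with respect to $f+\theta$. Lemma~\ref{lem:mixture} gives it a density $g_m$ with
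\[
c(m)\le\delta^{-2/3}+(\bar T+o(1))/\sigma^2.
\]

Fix $L$ and $\gamma>0$, and let $w=(1+\gamma)\delta/(N\rho)$. For independent uniform points of $K_{f+\theta}$, the smallest gap is nonnegative and has survival function $(V(-\theta-s)/V(-\theta))^N$. By Lemma~\ref{lem:gap}, its density is $N\rho(1+o(1))$, uniformly for $0\le s\le Lw$ and $|\theta|\le\delta^{1/4}$. Correctness, averaged over $\theta$, thus gives
\[
\int_{-\infty}^{Lw}\big(g_m(s)-N\rho\one_{s\ge0}\big)_\pm\,ds\le\delta+o(\delta).
\]
For small $\delta$ this means that $e_{Lw}(m/(N\rho))\le w$. By \eqref{eq:scale},
\[
c(m)\ge\frac{N\rho\,\kappa_L}{w}=\frac{\kappa_LN^2\rho^2}{(1+\gamma)\delta}.
\]
Compare the two bounds on $c(m)$. Let $\delta\to0$, and then $\gamma\to0$ and $L\to\infty$.
\end{proof}

If the constant is not needed, two functions suffice, and no limit is required.

\begin{theorem}[Lower Bound at Fixed Accuracy]\label{thm:two}
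Let $\delta\le1/16$ and $s=8\delta/(N\rho)$. Suppose that a sampler is $\delta$-correct for $f$ and $f+s$.
\begin{itemize}
\item[(a)] For Gaussian noise, $\E_fT\ge\sigma^2\rho^2N^2/(8\delta)$.
\item[(b)] For any noise density, $\max\{\E_fT,\E_{f+s}T\}\ge\delta\big/\big(100\,H(\delta/(N\rho))\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $s\le h/2$, the body $K_{f+s}$ has positive volume. Let $A$ be the event that some output point lies in $K_f\setminus K_{f+s}$. By Lemma~\ref{lem:gap},
\[
P_f(A)\ge1-e^{-8\delta}-\delta\ge5\delta,\qquad P_{f+s}(A)\le\delta.
\]

For (a), the relative entropy between the two transcripts is $s^2\,\E_fT/(2\sigma^2)$ by Wald's identity. The relative entropy between Bernoulli laws with means $a>b$ is at least $a\log(a/b)-a+b$. Applying this to $A$ gives $s^2\,\E_fT/(2\sigma^2)\ge(5\log5-4)\delta\ge4\delta$.

For (b), let $a_t$ be the Hellinger affinity of the two transcripts stopped at $\min\{T,t\}$, including the internal randomness. One more query multiplies the contribution of $\{T>t\}$ to the affinity by $1-H(s)$. Hence
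\[
a_t-a_{t+1}\le\tfrac12H(s)\big(P_f(T>t)+P_{f+s}(T>t)\big).
\]
We have $a_0=1$, and the events $A\cap\{T\le t\}$ show that $1-\lim a_t\ge\frac12(\sqrt{5\delta}-\sqrt\delta)^2\ge\frac34\delta$. Sum over $t$ and use $H(s)\le64H(s/8)$.
\end{proof}

A \emph{sequential membership test} at a point $(x,y)$ with gap $s$ sees the differences between $y$ and the evaluations at $x$. Under Gaussian noise these are independent $\mathcal N(s,\sigma^2)$ variables. Let $a(s)$ be the probability that it answers ``inside'', and let $T(s)$ be its expected number of queries. By definition, the best mixture with error $w$ costs about $\kappa/w$. A test has to pay for both of its answers.

\begin{theorem}[Testing Costs a Factor of Two]\label{thm:test}
Fix $\ell>0$. If $\int_{-\ell}^0a\le w$ and $\int_0^\ell(1-a)\le w$, then
\[
\int_{-\ell}^\ell T(s)\,ds\ge(2\kappa-o(1))\,\sigma^2/w\qquad(w\to0).
\]
\end{theorem}
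\begin{proof}
Call the integral $I$; we may assume $I=O(1/w)$. Halting the test after $\lceil w^{-3}\rceil$ queries increases each error by $O(w^2)$. Draw $s\sim\mathcal N(0,w)$ and apply Lemma~\ref{lem:mixture}, with $Z=0$, to each of the two answers. Reflection preserves mixtures and their costs. After multiplying by $\sqrt{2\pi w}$, we find that
\[
e^{-s^2/2w}a(s)\qquad\text{and}\qquad e^{-s^2/2w}\big(1-a(-s)\big)
\]
are profiles of two measures whose costs add up to at most $O(w^{-1/2})+(I+o(1))/\sigma^2$. For fixed $L$ and $w'=(1+\gamma)w$, both measures satisfy $e_{Lw'}\le w+o(w)\le w'$. By \eqref{eq:scale}, each costs at least $\kappa_L/w'$. Let $w\to0$, and then $\gamma\to0$ and $L\to\infty$.
\end{proof}

\section{Random Walk on the Base}

From now on $f$ is $R$-rounded. We do not try to sample uniformly from $S$, which would bring the band back. It is enough to have a density that is exactly constant on $S$ and puts a small mass $\gamma$ outside. The required precision then depends on $\gamma$ and not on the final accuracy.

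\begin{lemma}[Flat Proposals]\label{lem:walk}
Let $\gamma,\beta\in(0,1)$. With at most $(1+\sigma^2)\poly(n,R,1/\gamma,\log(2/\beta))$ queries, one can draw a point whose law is within total variation distance $\beta$ of a density $q$ such that
\[
q\equiv q_0\ \text{ on }S,\qquad q_0|S|\ge1-\gamma.
\]
\end{lemma}
\begin{proof}
Let $U(x)=\inf\{u>0:x\in uS\}$ be the gauge of $S$. It is convex and $1$-Lipschitz. Put $U_+=\max\{U,1\}$ and $\eta=\gamma/(10n)$.

\emph{Estimating the gauge.} Convexity and $f(0)\le-1$ give, for $0<\zeta<1$,
\[
U(z)\le1-\zeta\ \Rightarrow\ f(z)\le-\zeta,\qquad f(z)\le\zeta\ \Rightarrow\ U(z)\le1+\zeta.
\]
Given $x$, set $\zeta=\eta/(4+4|x|)$. Scan $u=1,\,1+\eta/2,\,1+\eta,\ldots$ up to $|x|+2$, and estimate $f(x/u)$ to within $\zeta$ by a median of means. No query is needed if $x/u\notin\X$. Return the first $u$ whose estimate is nonpositive, or the last $u$ if there is none. If all the estimates succeed, the two implications give $|u-U_+(x)|\le\eta$. Let $\nu_x$ be the law of the returned value after clipping it to this interval. We first analyze the walk with $\nu_x$.

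\emph{The walk.} Define
\[
\omega(u)=\min\{1,e^{-(u-1-\eta)/\eta}\},\qquad \omega_0(x)=e^{-(U_+(x)-1)/\eta}.
\]
From a state $(x,u)$, propose $x'$ uniformly in $x+\eta B$, draw $u'\sim\nu_{x'}$, and move to $(x',u')$ with probability $\min\{1,\omega(u')/\omega(u)\}$. This chain is reversible with respect to $\pi\propto\omega(u)\,\nu_x(du)\,dx$. Let $q$ be the $x$-marginal of $\pi$.

On the support of $\nu_x$ we have $\omega_0(x)\le\omega(u)\le e^2\omega_0(x)$, and $\omega(u)=1$ if $x\in S$. So $q$ is constant on $S$, whatever the laws $\nu_x$ may be. The ratio of its mass outside $S$ to its mass inside is at most
\[
e^2\int_0^\infty n(1+t)^{n-1}e^{-t/\eta}dt\le\frac{e^2n\eta}{1-n\eta}\le\gamma.
\]

\emph{Mixing.} Consider first the Metropolis Ball Walk of radius $\eta$ for the log-concave law $\pi_0\propto\omega_0$. It accepts every proposal with probability at least $1/e$. The transition laws from two points at distance at most $\eta/(2n)$ therefore share mass at least $1/(2e)$. We use the following isoperimetric inequality \citep{KLS,LV}: for $X\sim\pi_0$ and any measurable partition $A_1,A_2,A_3$,
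\[
\pi_0(A_3)\ge\frac{\log2}{\E|X-\E X|}\,\mathrm{dist}(A_1,A_2)\,\pi_0(A_1)\,\pi_0(A_2).
\]
Here $\E|X|\le R\,\E U(X)\le2R$. Given a cut, take for $A_1$ and $A_2$ the points on its two sides that cross it with probability less than $1/(4e)$. These sets are at distance at least $\eta/(2n)$, so the conductance is $\Omega(\eta/(nR))$. By Cheeger's inequality \citep{LS}, the spectral gap is at least some $\lambda=\Omega(\eta^2/(nR)^2)$, with $\lambda\le1$.

Let $\mathcal E$ and $\mathcal E_0$ be the Dirichlet forms of the two chains. For a function $F(x,u)$, let $\bar F(x)$ and $W(x)$ be its mean and variance under $\nu_x$. For independent $u\sim\nu_x$ and $u'\sim\nu_{x'}$,
\[
\E\big(F(x,u)-F(x',u')\big)^2=\big(\bar F(x)-\bar F(x')\big)^2+W(x)+W(x').
\]
Comparing $\omega$ with $\omega_0$ now gives
\[
\mathcal E(F)\ge e^{-2}\big(\mathcal E_0(\bar F)+e^{-1}\E_{\pi_0}W\big)\ge e^{-3}\lambda\big(\Var_{\pi_0}\bar F+\E_{\pi_0}W\big)\ge e^{-5}\lambda\,\Var_\pi F.
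\]
Start with $x$ uniform in $B$ and $u\sim\nu_x$. This law has density at most $2R^n$ with respect to $\pi$. The lazy version of the chain is thus within $\beta/2$ of $\pi$ after $t=O(\lambda^{-1}\log(4R^n/\beta))$ steps.

All proposals satisfy $|x|\le1+t\eta$. Within the stated budget, we can therefore make the probability that any estimate fails at most $\beta/2$. When none fails, clipping has no effect.
\end{proof}

\section{Vertical Query Rules}

It remains to choose a height above a given $x$. A \emph{rule} with error $w$, length $\Lambda$ and price $Q$ is a procedure with the following properties at every $x\in\X$. It makes at most $16+Q/\Lambda$ queries in expectation. It either fails or returns a height $y\le0$. The returned height has a sub-probability density $G_x(y)/\Lambda$ satisfying
\[
\int_{-\infty}^0\big(G_x(y)-\one_{y\ge f(x)}\big)_\pm\,dy\le w.
\]
Throughout, $0<w\le R/2$. The first rule fixes its number of queries before it sees any answer.

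\begin{lemma}[Heights from the Noise]\label{lem:ride}
For Gaussian noise and $\gamma\in(0,1)$, there is a rule with error $w$, price $(1+\gamma)^2\kappa\sigma^2/w$, and length between $1/2$ and $O(R\gamma^{-2}\log^2(2R/w))$.
\end{lemma}
\begin{proof}
Let $w'=w/(1+\gamma)$. Take the measure of Lemma~\ref{lem:finite} with $L=\lceil R/w'\rceil$ and rescale it by $w'$. The result $m$ has $e_R(m)\le w$ and $c(m)\le(1+\gamma)^2\kappa/w$. Its total mass $\Lambda$ is at least $R-w\ge1/2$ and obeys the stated upper bound. The rule is:
\begin{enumerate}
\item Draw $(\mu,v)$ from $m/\Lambda$.
\item Average $j=\lceil\sigma^2/v\rceil$ evaluations at $x$.
\item Add an independent $\mathcal N(\mu,v-\sigma^2/j)$ variable. Return the sum $y$ if $y\le0$, and fail otherwise.
\end{enumerate}
Then $G_x(y)=g_m(y-f(x))$, and $y-f(x)\le R$ whenever $y\le0$. The expected number of queries is at most $1+\sigma^2c(m)/\Lambda$.
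\end{proof}

For other noise laws we use a version of the doubling test of \citet{LNR}. Its confidence level varies with the scale, which removes the logarithms in the sub-Gaussian case.

\begin{lemma}[Heights from a Test]\label{lem:test}
Let $D:[0,\infty)\to[0,\infty]$ be convex and vanish exactly at $0$. Suppose that $j$ evaluations yield an estimator $\hat f$ with $P(\pm(\hat f-f(x))\ge t)\le e^{-jD(t)}$ for all $j$ and $t$. Put $r_k=2^{k-1}w$, and let $k_0$ be the first index with $r_{k_0}\ge R$. Then there is a rule with error $w$, length $R$ and price
\[
Q(w)=4\sum_{k=0}^{k_0}\frac{(k+1)\,r_k}{D(r_k)}.
\]
\end{lemma}
\begin{proof}
Draw $y$ uniformly from $[-R,0]$. For $k=k_0,\ldots,0$, form an estimate $\hat f_k$ from $1+\lfloor(k+1)/D(r_k)\rfloor$ fresh evaluations. Stop if $|y-\hat f_k|>r_k$ or $k=0$. On stopping, return $y$ if $y\ge\hat f_k$, and fail otherwise.

For the analysis, draw all the errors $\xi_k=\hat f_k-f(x)$ in advance, independently of $y$. On either side of $f(x)$, the heights decided wrongly at stage $k\ge1$ form a set of length at most $(\pm\xi_k-r_k)_+$. At stage $0$ the same bound holds with $r_0$ added. Convexity of $D$ gives
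\[
\E(\pm\xi_k-r_k)_+\le\int_{r_k}^\infty e^{-(k+1)t/r_k}dt=\frac{r_ke^{-(k+1)}}{k+1}.
\]
These terms sum to less than $r_0$, so the error is at most $2r_0=w$.

Stage $k<k_0$ is reached only if $|y-\hat f_{k+1}|\le r_{k+1}$, which has probability at most $4r_k/R$. This bound is trivially true for $k=k_0$. Summing the expected costs and using $\sum_kr_k\le4R$ gives the claim.
\end{proof}

\begin{remark}\label{rem:noise}
For sub-Gaussian noise with variance proxy $\sigma^2$, the sample mean works with $D(t)=t^2/(2\sigma^2)$. This gives $Q(w)\le64\sigma^2/w$.

For a known log-concave noise density, a maximum likelihood estimator works with $D=-\log(1-H)$. Indeed, the log-likelihood is concave, so $\hat f\ge f(x)+t$ implies that the likelihood at $f(x)+t$ is at least that at $f(x)$. Markov's inequality for the square root of the likelihood ratio bounds the probability of this by $(1-H(t))^j$. The other tail is treated in the same way. By Pr\'ekopa's theorem $D$ is convex, so $H$ is nondecreasing and $r/D(r)$ is nonincreasing. Hence
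\[
Q(w)=O\big(w\log^2(2R/w)/H(w/2)\big).
\]
Also $H(4\sigma)=\Omega(1)$ by Chebyshev's inequality, and therefore $H(t)=\Omega(\min\{1,t^2/\sigma^2\})$. Thus all our rules satisfy
\begin{equation}\label{eq:crude}
Q(w)=O\big((R+\sigma^2/w)\log^2(2R/w)\big).
\end{equation}
\end{remark}

\section{Sampling the Epigraph}

The sampler first estimates the mean height $1/\rho$ and uses it to choose $w$. For each of the $N$ output points, it then repeats the following trial until one succeeds.
\begin{enumerate}
\item Draw $x$ by a fresh run of the random walk. The trial fails if $x\notin\X$.
\item Apply a vertical rule at $x$. If it returns $y$, output $(x,y)$.
\end{enumerate}
Below, $\mathcal P$ denotes any quantity bounded by $(1+\sigma^2)\poly(n,R,1/\gamma,\log(2N/\delta))$.

\begin{lemma}[From a Rule to a Sampler]\label{lem:combine}
Let $\gamma\le1/10$ and $\delta\le1/2$. Take one of the families of rules in Lemma~\ref{lem:ride} or Remark~\ref{rem:noise}. There is a sampler that is $\delta$-correct for every $R$-rounded $f$ and satisfies
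\[
\E_fT\le(1+O(\gamma))\,N\rho\,\sup\Big\{Q(w):\ 1-7\gamma\le\frac{N\rho w}{\delta}\le1\Big\}+N\mathcal P.
\]
\end{lemma}
\begin{proof}
\emph{Choice of $w$.} For any density $q$ given by Lemma~\ref{lem:walk},
\[
\E_q(-f)_+=q_0|K|\in\big[(1-\gamma)/\rho,\ 1/\rho\big].
\]
Draw independent proposals, estimate $-f$ at each by an average, and clip the estimates to $[0,R]$. By Hoeffding's inequality, $\mathcal P$ queries suffice to estimate $q_0|K|$ within $\gamma/(n+1)$, except with probability $\gamma\delta/N$. Subtract $\gamma/(n+1)$, and raise the result to $1/(n+1)$ if it is smaller. Call the outcome $\hat\ell$. It always lies in $[1/(n+1),R]$. Since $\rho\le n+1$, it lies in $[(1-3\gamma)/\rho,1/\rho]$ when the estimate succeeds. Set
\[
w=(1-4\gamma)\,\hat\ell\,\delta/N,
\]
and run the subsequent walks with $\beta=\gamma w/\Lambda$. Assume for now that the estimate succeeds.

\emph{Accuracy.} Let $G$ be the sub-probability law of the output of one trial, multiplied by $\Lambda/q_0$. If the proposal had law exactly $q$, then $G$ would have density $q(x)G_x(y)/q_0$. Since $q=q_0$ on $S$, its excess and deficit relative to Lebesgue measure on $K$ would each be at most $w/q_0$. The error of the walk adds at most $\beta\Lambda/q_0$ to each. Both are therefore at most $\alpha|K|$, where
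\[
\alpha=\frac{1+\gamma}{1-\gamma}\,\rho w\le(1-2\gamma)\frac\delta N.
\]
The two measures have a common part of mass $I\ge(1-\alpha)|K|$, and each has total mass at most $I+\alpha|K|$. After normalization they share mass at least $I/(I+\alpha|K|)\ge1-\alpha$. So a successful trial is within $\alpha$ of uniform.

A trial succeeds with probability
\[
p_*\ge\frac{(1-\alpha)\,q_0|K|}{\Lambda}\ge\frac{(1-\alpha)(1-\gamma)}{\rho\Lambda}\ge\frac1{3(n+1)\Lambda}.
\]
Allow at most $\lceil3(n+1)\Lambda\log(N/(\gamma\delta))\rceil$ trials per point, and output an arbitrary point if all of them fail. Given $\hat\ell$, the $N$ outputs are independent. The joint error, including exhausted trials and a failed estimate, is at most $N\alpha+\gamma\delta+\gamma\delta\le\delta$.

\emph{Cost.} A trial uses at most $\mathcal P+Q(w)/\Lambda$ queries in expectation. By Wald's identity, the expected total is at most
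\[
\frac{N(\mathcal P+Q(w)/\Lambda)}{p_*}\le\frac{N\rho\,Q(w)}{(1-\alpha)(1-\gamma)}+N\mathcal P.
\]
By \eqref{eq:crude} we have $\alpha N\rho\,Q(w)\le N\mathcal P$, so the factor $1/(1-\alpha)$ is absorbed in the last term. If the estimate fails, the cap on trials and \eqref{eq:crude} bound the expected cost by $N^2\mathcal P/\delta$. This has probability at most $\gamma\delta/N$, and so contributes at most $N\mathcal P$.
\end{proof}

\begin{theorem}[Upper Bound on Oracle Calls]\label{thm:upper}
Let $N\ge1$, $\delta\le1/2$ and $\gamma\in(0,1)$. In each of the following cases there is a sampler, $\delta$-correct for every $R$-rounded $f$, with the stated cost.
\begin{itemize}
\item[(a)] For Gaussian noise,
\[
\E_fT\le(1+\gamma)\,\kappa\,\frac{\sigma^2\rho^2N^2}{\delta}+N\mathcal P.
\]
\item[(b)] For sub-Gaussian noise of unknown law with variance proxy $\sigma^2$, the same bound holds with $64$ in place of $\kappa$.
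\item[(c)] For noise with a known log-concave density,
\[
\E_fT\le O\left(\frac{\delta\log^2(2nRN/\delta)}{H(\delta/(N\rho))}\right)+N\mathcal P.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:combine} with a small constant multiple of $\gamma$. Use Lemma~\ref{lem:ride} for (a), and Remark~\ref{rem:noise} for (b) and (c). In (c) we have $w/2\ge\delta/(7N\rho)$, so $H(w/2)\ge H(\delta/(N\rho))/49$.
\end{proof}

Part (a) and Theorem~\ref{thm:lower} prove \eqref{eq:main}. The leading term in (c) matches Theorem~\ref{thm:two}(b) up to the logarithms.

\begin{remark}
Suppose that the noise is log-concave and $H(t)\asymp t^b$ near zero, with $1<b\le2$. The sum in Lemma~\ref{lem:test} is then $O(w^{1-b})$ as $w\to0$, so the optimal cost is $\Theta((N\rho)^b\delta^{1-b})$ as $\delta\to0$, with constants depending only on the noise law. Centered Gamma noise of shape $b\in(1,2)$ is an example \citep[Chapter VI]{IH}. For uniform or exponential noise, $H(t)\asymp t$, and the dependence on $1/\delta$ is at most polylogarithmic.
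\end{remark}

\begin{corollary}[Minimax Cost]
Let $R>2$, $1\le h_0<R$ and $\X\supseteq RB$, and let the noise be Gaussian. Let $T^*(\delta)$ be the smallest worst-case expected cost of a sampler that is $\delta$-correct on the class of $R$-rounded functions with $h\ge h_0$. Then
\[
\lim_{\delta\to0}\ \delta\,T^*(\delta)=\kappa\,\frac{\sigma^2(n+1)^2N^2}{h_0^2}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:gap}, by letting $\delta\to0$ and then $\gamma\to0$. For the lower bound, take $f(x)=h(|x|/2-1)$ with $h_0<h<R$. Its small vertical shifts belong to the class, and $\rho=(n+1)/h$. Apply Theorem~\ref{thm:lower} and let $h\downarrow h_0$.
\end{proof}

\end{document}
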